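# Identifiability and Order Determination for Functions of Reflected Diffusions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the following modeling problem. A stationary process $\{Y_t\}$ with values in $\mathbf r=\{1,\dots,r\}$ is recorded at integer times. We believe that it is read off a hidden particle which diffuses in a bounded region $M\subset\mathbb R^n$ and is reflected at the boundary:

$$(1.1)\qquad dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dw_t .$$

Given the path, the readings are independent, with

$$(1.2)\qquad P[Y_t=\varepsilon\mid X]=b_\varepsilon(X_t).$$

The dimension $n$, the region $M$, the potential $V$ and the *sensor* $b$ are all unknown. The *order* of $\{Y_t\}$ is the least dimension of a diffusion model that reproduces its law. We want to describe all such models, decide whether the minimal one is unique, and find the order from data.

For finite chains these are the questions of Finesso and Baras [1], who point to the absence of a theory of minimal realizations. Their identifiability theorem, like those of [2], [3], needs a sensor that tells all states apart. When the sensor merges states there is in general a continuum of equivalent models [4]. In (1.2) merging is the rule, since one bit may be read from a space of any dimension.

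Results on continuous state spaces assume that much more is known. The state is observed exactly in [5] and with additive noise in [6]. In [7] a set is recovered from a binary signal, but the torus and the dynamics are given. For deterministic systems, Takens' theorem [8] requires a smooth generic sensor.

We show that no genericity of the sensor is needed. **For an open dense set of strictly convex regions in each dimension $n\ge2$, for every potential, and for every nonconstant sensor with at least one point of continuity, the law of $\{Y_t\}$ has order $n$, and its minimal realization $(M,V,b)$ is unique up to isometry.** Every other realization by a reversible diffusion projects onto this one. For instance, $Y_t$ may only report whether the particle lies in an unknown, arbitrarily small set of positive volume. The theory also covers state dependent diffusion matrices and state spaces of any topology.

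Two parts of the argument have clear antecedents. Reversibility is known to prevent aliasing [9], and we use it, much as [1] and [3] use invertibility, to pass from the law to a family of operators. Producing metric neighborhoods from such operators by means of waves is Belishev's method. In [10] he recovers a generic manifold from a unitary copy of its minimal Laplacian, an operator in which the boundary is already encoded. Our sensor need have no relation to the boundary. The central new step is that it nevertheless reveals a strictly convex boundary (lemma 2.7). Here we borrow an idea from the theory of submetries [11].

Section 2 defines the models and proves identifiability. Section 3 gives a formula for the order and a strongly consistent estimator.

## 2. The class of models

**Definition 2.1** A *model* is a quadruple $\theta=(M,g,\pi,b)$, where:

- $M$ is a connected smooth manifold, with or without boundary;
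- $g$ is a smooth complete Riemannian metric, with distance $d$;
- $\pi=\rho\,\mathrm{vol}_g$ is a probability measure, with $\rho$ smooth and positive;
- $b=(b_1,\dots,b_r)$ is measurable, $b_\varepsilon\ge0$ and $\sum_\varepsilon b_\varepsilon=1$.

Let $L=\rho^{-1}\mathrm{div}(\rho\nabla\,\cdot)$ be the self-adjoint Neumann operator on $L^2(\pi)$. Put $A=e^L$, and let $B_\varepsilon$ be multiplication by $b_\varepsilon$. The output law is

$$(2.1)\qquad p_\theta(\varepsilon_1\dots\varepsilon_t)=\langle 1,AB_{\varepsilon_1}\cdots AB_{\varepsilon_t}1\rangle .$$

Two models are *equivalent* if their output laws agree. They are *isomorphic* if an isometry matches their measures and, almost everywhere, their sensors.

**Remark 2.2** The operator $A$ is injective, $0\le A\le I$, and $A1=1$. System (1.1) is the flat case with $\rho\propto e^{-V}$. Any other sampling step is obtained by rescaling $g$.

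The full class is not identifiable. One can always multiply $M$ by an unobserved closed manifold. Also, on a disc with metric $ds^2+a(s)^2d\alpha^2$ and with $\rho,b$ depending only on $s$, the law depends on $a$ and $\rho$ only through $a\rho$. Some asymmetry is therefore necessary.

**Definition 2.3** A sensor is *admissible* if, for some letter $\varepsilon$ and some nonempty open set $O$,
$$\operatorname{ess\,sup}_O b_\varepsilon<\operatorname{ess\,sup}_M b_\varepsilon .$$

A sensor that is continuous at a point $x$ and not a.e. constant is admissible. Otherwise $b_\varepsilon\le b_\varepsilon(x)$ a.e. for every $\varepsilon$, and summing over $\varepsilon$ forces equality.

**Definition 2.4** A *container* is a compact connected Riemannian manifold of dimension $n\ge2$ with nonempty boundary whose second fundamental form $\mathrm{II}$ is positive definite.

A partition of a complete manifold into closed sets, called *leaves*, is *equidistant* if $d(\cdot,G)$ is constant on $F$ for all leaves $F,G$. A container is *prime* if its only equidistant partitions are $\{M\}$ and the partition into points.

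Write $\sigma=d(\cdot,\partial M)$. For $x\in\partial M$ let $\gamma_x$ be the inner normal geodesic, and let $\tau(x)=\sup\{t:\sigma(\gamma_x(t))=t\}$. We use two standard facts about containers.

**(F1)** Shortest paths are geodesics. They meet $\partial M$ only at their ends, and transversally. Locally, $d$ agrees with the distance of a smooth extension of $M$.

**(F2)** The function $\tau$ is positive and continuous. The map $(x,t)\mapsto\gamma_x(t)$ is a diffeomorphism of $\{0\le t<\tau(x)\}$ onto an open subset of $M$. The point $\gamma_x(\tau(x))$ is focal or has a second nearest boundary point.

**Definition 2.5** A container is *regular* if:

i) $\sigma$ has a unique maximum point $o$;

ii) there is a unique point $q\in\partial M$ farthest from $o$;

iii) the principal curvatures at $q$ are distinct, and $(\nabla\mathrm{II})(v,v,v)\ne0$ for each principal direction $v$ at $q$.

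The main results of this section are theorems 2.9 and 2.12. The first says that primeness is typical. The second says that every admissible sensor identifies a model on a prime container.

Given an equidistant partition, call a function *basic* if it is constant on leaves. The distance to any union of leaves is basic. Call a leaf $G$ *extreme* if there are no leaves $F,F'\neq G$ with
$$d(F,G)+d(G,F')=d(F,F').$$
Every point of a non-extreme leaf lies strictly inside a shortest path, obtained by joining it to $F$ and to $F'$. By (F1), *every leaf that meets the boundary of a container is extreme*.

The next lemma is a form of the positive reach theorem of Kapovitch and Lytchak [11]. We include a proof along their lines.

**Lemma 2.6** Let $F$ be a leaf of an equidistant partition of a complete manifold, possibly with boundary. If $F$ contains a point $y$ not on the boundary, then no leaf $G\ne F$ sufficiently close to $F$ is extreme.

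*Proof.* Write $\exp=\exp_y$. Let $H$ be the set of unit vectors $v$ such that $d(\exp(sv),F)=s$ for some small $s>0$. Each leaf $G\neq F$ close to $F$ contains a point $\exp(sv)$ with $v\in H$ and $s=d(F,G)$, namely a point of $G$ nearest to $y$. We may therefore assume $H\ne\emptyset$.

Choose $v_1,\dots,v_m\in H$ such that $\max_i\langle v,v_i\rangle\ge3/4$ for all $v\in H$. Choose a small $\delta>0$ with $d(\exp(\delta v_i),F)=\delta$ for all $i$. Put
$$S=\{d(\cdot,F)\ge\delta\},\qquad u=\delta-d(\cdot,S).$$
The function $u$ is basic and vanishes on $F$. By first variation, $u(\exp(sv))\ge s/2$ for small $s$, uniformly in $v\in H$. Since $u$ is basic, $u\ge d(\cdot,F)/2$ near $F$.

A distance function is locally semiconcave away from its zero set, so $u$ is semiconvex near $y$. If $w$ is small and $\exp w\in F$, it follows that
$$d(\exp(tw),F)\le2u(\exp(tw))\le Ct|w|^2\qquad(0\le t\le1).$$
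For $v\in H$, with $s$ as in the definition of $H$, the left side is at least
$$s-d(\exp(tw),\exp(sv))=t\langle v,w\rangle+o(t).$$
Hence $\langle v,w\rangle\le C|w|^2$, with $C$ independent of $v$. For a fixed small $\eta>0$ we obtain
$$d(\exp(\eta v),\exp w)^2\ge|\eta v-w|^2-C'\eta^2|w|^2\ge\eta^2 .$$
Points of $F$ farther than $2\eta$ from $y$ are farther than $\eta$ from $\exp(\eta v)$. Thus $d(\exp(\eta v),F)=\eta$ for every $v\in H$.

If $G$ contains $\exp(sv)$ with $0<s<\eta$, then $F$ and the leaf of $\exp(\eta v)$ show that $G$ is not extreme. ∎

Call a container a *tube* if $\tau\equiv\max\sigma$ on some component of its boundary.

**Lemma 2.7** In a container that is not a tube, $\sigma$ is basic for every equidistant partition with at least two leaves.

*Proof.* It suffices to show that $\partial M$ is a union of leaves. Suppose that a leaf $F$ contains a boundary point $x_0$ and an interior point. We show that $M$ is a tube.

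*Step 1: the leaves are level sets.* Boundary points near $x_0$ lie in extreme leaves close to $F$. By lemma 2.6 they lie in $F$.

Put $f=d(\cdot,F)$ and $\ell=\max f>0$. Every leaf has a point $z$ with $d(x_0,z)=f(z)$. A shortest path from $x_0$ to $z$ is then normal to $\partial M$, so $z=\gamma_{x_0}(f(z))$. The leaves are therefore the sets $F_s=\{f=s\}$, $0\le s\le\ell$, and $d(F_s,F_t)=|s-t|$. Only $F_0$ and $F_\ell$ are extreme, so each component of $\partial M$ lies in one of them.

*Step 2: crossings.* A *crossing* is a geodesic of length $\ell$ joining $F_0$ and $F_\ell$, in either direction. Every point lies on a crossing, so $F_0\cup F_\ell$ is nowhere dense. A point with $0<f<\ell$ lies on only one, since two would produce a shortest path with a corner. A crossing that starts on a hypersurface contained in $F_0$ or $F_\ell$ is normal to it. In particular every $\gamma_x|_{[0,\ell]}$ is a crossing.

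Let $N$ be a piece of smooth interior hypersurface contained in $F_0$, and let $m\in N$. We claim that *both* normals at $m$ start crossings. Approach $m$ from a chosen side of $N$ by points $z_k\notin F_0$. From $z_k$ to $F_\ell$ the crossing through $z_k$ avoids $N$, so it stays on the chosen side for a fixed time. A limit of these crossings starts at $m$ along the normal on that side. The same argument applies to $F_\ell$.

*Step 3: $\tau$ takes discrete values.* By induction on the integer $j\ge0$,
$$j\ell<\tau(x)\quad\Longrightarrow\quad\gamma_x|_{[j\ell,(j+1)\ell]}\text{ is a crossing.}$$
Indeed, for $j\ge1$ the points $\gamma_{x'}(j\ell)$ with $x'$ near $x$ form a hypersurface normal to $\gamma_x$, by (F2). It lies in $F_0$ or $F_\ell$ by the induction hypothesis, so step 2 applies.

Suppose $j\ell<\tau(x)<(j+1)\ell$, and put $z=\gamma_x(\tau(x))$. The geodesic $\gamma_x$ minimizes distance from the parallel hypersurface at depth $j\ell$ beyond $z$, so $z$ is not focal. Hence $z=\gamma_{x'}(\tau(x))$ for a second nearest boundary point $x'$. Both geodesics follow the unique crossing through $z$, necessarily in opposite directions. Each has traveled $\tau(x)-j\ell$ along it, so $\tau(x)=(j+\frac12)\ell$.

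Thus the continuous function $\tau$ takes values in $\frac\ell2\mathbb Z$, and is constant on each boundary component. On a component nearest to a maximum point of $\sigma$, this constant is $\max\sigma$. ∎

**Lemma 2.8** A regular container is not a tube, and it is prime.

*Proof.* Suppose $\tau\equiv\max\sigma$ on a boundary component. All its normal segments end at $o$. Their union, with $o$ removed, is open and closed in the connected set $M\setminus\{o\}$. So all boundary points are at the same distance from $o$, contrary to ii).

Now take an equidistant partition with at least two leaves. By lemma 2.7, $\sigma$ is basic. Hence $\{o\}$ is a leaf, and then so is $\{q\}$. For small $\delta>0$ the point $q'=\gamma_q(\delta)$ is a leaf as well, being the only solution of $\sigma=d(\cdot,q)=\delta$.

At $q$ the Hessian of $\sigma$ annihilates the normal and equals $-\mathrm{II}$ on the tangent space. Differentiating along a geodesic of $\partial M$ gives $\nabla^3\sigma(v,v,v)=-(\nabla\mathrm{II})(v,v,v)$ for tangent $v$. By iii) and continuity, for small $\delta$ there are normal coordinates $x_1,\dots,x_n$ at $q'$ in which the homogeneous Taylor terms $\sigma_1,\sigma_2,\sigma_3$ of $\sigma$ have these properties:

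- $\sigma_2=\frac12\sum\lambda_ix_i^2$ with distinct $\lambda_i$;
- for each $i$, either $x_i$ occurs in $\sigma_1$ or $x_i^3$ occurs in $\sigma_3$.

Work in a small ball $O$ about $q'$, which is a union of leaves. Two operations preserve smooth basic functions on $O$.

The first is $f\mapsto f(t\,\cdot)$ for $0<t<1$, as in Molino's homothety lemma [12]. Let $x,y$ lie in one leaf. The leaf of $tx$ has a point $z$ with $d(y,z)=(1-t)|y|$ and $|z|=t|y|$, which forces $z=ty$. Taking limits as $t\to0$ shows that each homogeneous Taylor term of a smooth basic function is basic.

The second is $(f,h)\mapsto\langle\nabla f,\nabla h\rangle_g$. By equidistance, $x\mapsto\sup_{B(x,s)}f$ is basic. Hence so is $|\nabla f|$, and we polarize.

For homogeneous basic polynomials $P,Q$, the Euclidean product $\sum_i\partial_iP\,\partial_iQ$ is a Taylor term of $\langle\nabla P,\nabla Q\rangle_g$, so it is basic. Starting from $|x|^2$ and pairing repeatedly with $\sigma_2$, we find that $\sum_i\lambda_i^jx_i^2$ is basic for all $j\ge0$. By Vandermonde, each $x_i^2$ is basic.

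It follows that the operators $x_i\partial_i$ preserve basic polynomials. Their joint eigenspaces are spanned by single monomials, so every monomial of $\sigma_1$ and $\sigma_3$ is basic. Thus every $x_i$ is basic, and every point of $O$ is a leaf.

Finally let $x,y\in M$ lie in one leaf. They have equal distances to each point of $O$. Choose $z_0\in O\setminus\{x\}$, and $z_1\in O\setminus\{z_0\}$ on a shortest path from $z_0$ to $x$. The path from $z_0$ through $z_1$ to $y$ is also shortest. The two geodesics have the same initial segment and length, so $x=y$. ∎

**Theorem 2.9** Fix a compact connected manifold with nonempty boundary and dimension $n\ge2$. In the $C^\infty$ topology, the regular metrics are dense among the metrics that make it a container, and each has a neighborhood consisting of prime metrics. The same holds among Euclidean containers in $\mathbb R^n$. In both settings the prime containers therefore include an open dense set.

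*Proof. Density.* For a small smooth $h\ge0$ on $\partial M$, form $M_h$ by removing the points $\gamma_x(t)$ with $t<h(x)$. This is a container, Euclidean if $M$ is, and its metric pulls back to a metric on $M$ close to $g$. The level sets of $\sigma-h$ near the boundary are strictly convex, so shortest paths of $M$ with ends in $M_h$ stay in $M_h$.

Let $R=\max\sigma=\sigma(o)$ and $C=\{x\in\partial M:d(o,x)=R\}$.

We may assume $C\ne\partial M$. If $C=\partial M$, replace $M$ by $M_h$ for some $h\not\equiv0$ with small support. Suppose $M_h$ had the same property, with center $o'$ and radius $R'\le R$. The normals from points outside the support would meet at time $R'$, forcing $R'=R$ and $o'=o$. But the displaced boundary points are closer than $R$ to $o$.

Let $q$ be a boundary point farthest from $o$, so that $q\notin C$. Choose $h$ arbitrarily small, with zero set exactly $C\cup\{q\}$ and with $h\le d(o,\cdot)-R$. We are free to prescribe a small positive definite Hessian and a small cubic term for $h$ at $q$. These perturb $\mathrm{II}$ and the values $(\nabla\mathrm{II})(v,v,v)$, and we choose them so that iii) holds for $M_h$.

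The point $o$ still has distance $R$ from the new boundary, and no point has a larger distance. Suppose $o'$ also has distance $R$. Then $o'$ maximizes $\sigma$, and $h$ vanishes at all its nearest points in $\partial M$. There are at least two of these, since otherwise $\sigma$ would have a nonzero derivative at $o'$. One of them, say $x$, lies in $C$. Hence $o'=\gamma_x(R)=o$, which proves i).

By (F1) and first variation, $d(o,\cdot)$ decreases strictly along inner normals near $\partial M$. So $q$ is the only point of $\partial M_h$ farthest from $o$, which proves ii).

*Openness.* Let $g_k\to g$ with $g$ regular. Suppose each $g_k$ has an equidistant partition with at least two leaves, one of which contains points $x_k\ne y_k$. A limit of tubes is a tube. So for large $k$ the metric $g_k$ is not a tube, and its boundary distance is basic.

Let $D_k(x,y)$ be the $g_k$-distance between the leaves of $x$ and $y$. These pseudometrics are uniformly Lipschitz, so a subsequence converges uniformly to a pseudometric $D$. By compactness,
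$$D(x,y)=\min\{d(x,z):D(z,y)=0\},\qquad|\sigma(x)-\sigma(y)|\le D(x,y).$$
The classes of $\{D=0\}$ thus form an equidistant partition with more than one leaf. By lemma 2.8 they are points. Hence the diameters of the $g_k$-leaves tend uniformly to zero.

Pass to a subsequence along which $x_k,y_k\to x$ and, in a chart, $(y_k-x_k)/|y_k-x_k|\to w$. Choose an interior point $z\ne x$ near $x$ such that $d(z,\cdot)$ has nonzero derivative at $x$ along $w$. For large $k$, the difference $d_k(z',y_k)-d_k(z',x_k)$ has one strict sign for all $z'$ in the leaf of $z$. So $x_k$ and $y_k$ have different distances to that leaf, a contradiction. ∎

We now connect this geometry with the output law. Let $\mathcal K\subset L^2(\pi)$ be the smallest closed subspace that contains $1$ and is invariant under $A$ and all $B_\varepsilon$.

**Lemma 2.10** If $\theta$ and $\theta'$ are equivalent, there is a partial isometry $W:L^2(\pi)\to L^2(\pi')$ with initial space $\mathcal K$ such that
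$$W1=1,\qquad WA=A'W,\qquad WB_\varepsilon=B'_\varepsilon W .$$

*Proof.* Summing (2.1) over letters shows that the numbers
$$\langle1,A^{k_1}B_{\varepsilon_1}\cdots A^{k_t}B_{\varepsilon_t}1\rangle$$
agree in the two models when all $k_i\ge1$. The polynomials $q_N(a)=1-(1-a)^N$ have no constant term. Since $A$ is injective and $0\le A\le I$, the contractions $q_N(A)$ converge strongly to $I$. The same holds for $A'$. Inserting them shows that the numbers also agree when some $k_i$ vanish.

The generators are self-adjoint. Hence $P(A,B)1\mapsto P(A',B')1$, for noncommutative polynomials $P$, is a well defined isometry. Extend it by continuity to $\mathcal K$, and by zero to the invariant subspace $\mathcal K^\perp$. ∎

We shall use two unique continuation theorems. Let $u$ be a smooth solution of $u_{tt}=\mathrm{div}(a(x)\nabla u)$, with $a$ smooth, symmetric and positive definite.

**(U1)** (Tataru [13].) If $u$ vanishes on one side of a smooth noncharacteristic hypersurface near a point, then it vanishes near that point.

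**(U2)** (Lebeau [14]; see also Vessella [15].) If $u$ vanishes to infinite order on $J\times\{x_0\}$, with $J$ an open time interval, then it vanishes in a neighborhood of $J\times\{x_0\}$.

Both apply to $u_{tt}=Lu$ in the interior of $M$, in local coordinates for which $\pi$ is Lebesgue measure.

For a measurable set $E$ and $s>0$, put
$$E^s=\{x:\pi(E\cap B(x,s))>0\}=\{d(\cdot,\operatorname{supp}E)<s\},$$
where $\operatorname{supp}$ denotes essential support. We identify $1_E$ with its multiplication operator and write $C(t)=\cos(t\sqrt{-L})$.

**Lemma 2.11** In every model,
$$1_{E^s}=1_{(0,\infty)}(S),\qquad\text{where}\quad S=\int_0^sC(t)\,1_E\,C(t)\,dt .$$

*Proof.* The kernel of $S\ge0$ consists of the $h$ for which $C(t)h=0$ a.e. on $E$ for all $|t|<s$. We must show that these are exactly the $h$ that vanish on $E^s$. Such $h$ belong to the kernel by finite propagation speed.

Conversely, let $h\in\ker S$. Convolve $C(t)h$ in time with an even mollifier supported in $(-\delta,\delta)$. The result is a smooth wave $u(t)=C(t)h_\delta$ that vanishes a.e. on $E$ for $|t|<s-\delta$. Moreover $h_\delta\to h$ as $\delta\to0$.

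Let $x_0$ be a density point of $E$ not on $\partial M$. A smooth function vanishing a.e. on $E$ is flat at $x_0$, since a nonzero leading Taylor term would keep it nonzero on a set of positive density. By (U2), $u$ vanishes near $(-s+\delta,s-\delta)\times\{x_0\}$.

This vanishing spreads by the usual sweeping argument. Suppose $u=0$ near $(-T,T)\times\{z\}$, and let $\eta<T$ be smaller than the radius of an interior normal ball about $z$. Given $T'<T-\eta$, choose a smooth $\chi\ge0$ with $|\chi'|<1$, equal to $0$ on $[-T',T']$ and larger than $\eta$ outside a compact subset of $(-T,T)$. Put $\psi(t,x)=\chi(t)+d(z,x)$.

If the support of $u$ met $\{\psi<\eta\}$, a point minimizing $\psi$ on that support would lie off the axis $x=z$. The level surface of $\psi$ there is noncharacteristic, which contradicts (U1). So $u=0$ on $(-T+\eta,T-\eta)\times B(z,\eta)$.

Iterating along interior paths from $x_0$ gives $h_\delta=0$ on $B(x_0,s-\delta)$. Now let $\delta\to0$, and note that the points $x_0$ are dense in $\operatorname{supp}E$. ∎

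**Theorem 2.12** Let $\theta=(M,g,\pi,b)$ be a model on a prime container, with any $\pi$ and any admissible $b$. Let $\theta'$ be any equivalent model. Then there is a continuous surjection $\varphi:M'\to M$ such that:

i) $\varphi$ carries $\pi'$ to $\pi$, $b'=b\circ\varphi$ a.e., and $e^{tL'}(f\circ\varphi)=(e^{tL}f)\circ\varphi$ for all $t\ge0$ and $f\in L^2(\pi)$.

ii) $\varphi$ restricts to a Riemannian submersion from the interior of $M'$ to the interior of $M$. Hence the order of $p_\theta$ is $\dim M$.

iii) If $\dim M'=\dim M$, this submersion is a Riemannian covering. If moreover $M$ is simply connected, as every Euclidean container is, then $\varphi$ is an isomorphism.

iv) If $M'$ is a prime container, then $\varphi$ is an isomorphism.

*Proof.* Take $W$ from lemma 2.10. Call a measurable set $E\subset M$ *matched* if $W1_E=1_{E'}W$, as operators, for some measurable $E'\subset M'$. Applying this identity to $1$ shows that $E'$ is unique up to null sets and that $\pi'(E')=\pi(E)$. The matched sets form a $\sigma$-algebra $\mathcal G$, and $E\mapsto E'$ respects countable set operations.

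An identity $WT=T'W$ between bounded self-adjoint operators passes to their bounded Borel functions. Thus $b$ is $\mathcal G$-measurable. Since $C(t)$ is a bounded Borel function of $A$, we also have $WC(t)=C'(t)W$. Lemma 2.11, used in both models, now gives

$$(2.2)\qquad E\in\mathcal G\quad\Longrightarrow\quad E^s\in\mathcal G\ \text{ and }\ (E^s)'=(E')^s .$$

*Every Borel set is matched.* Let $\mathcal C$ be the closed algebra of continuous $\mathcal G$-measurable functions. By admissibility, some set $E=\{b_\varepsilon>c\}$ has a nonempty support different from $M$. By (2.2), the nonconstant function $d(\cdot,\operatorname{supp}E)$ belongs to $\mathcal C$.

Partition $M$ into the classes of points not separated by $\mathcal C$. Since $\mathcal C$ is separable, each class $F$ is the zero set of some $h\ge0$ in $\mathcal C$. By compactness and (2.2),
$$d(\cdot,F)=\lim_j d(\cdot,\{h<1/j\})\in\mathcal C .$$
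The partition is therefore equidistant, and it has at least two leaves. By primeness its leaves are points. The Stone–Weierstrass theorem gives $\mathcal C=C(M)$, so $\mathcal G$ contains all Borel sets.

*Construction of $\varphi$.* A $\sigma$-homomorphism from the Borel sets of a compact metric space to a measure algebra is induced by a measurable map. So $E'=\varphi^{-1}(E)$ and $Wf=f\circ\varphi$ for some $\varphi:M'\to M$. This gives i), because $e^{tL}=A^t$.

For a nonempty open set $O\subset M$, (2.2) says that
$$d(\varphi(z),O)=d'(z,\operatorname{supp}\varphi^{-1}O)\quad\text{for a.e. }z .$$
Shrinking $O$ to the points of a countable dense set shows that $\varphi$ is 1-Lipschitz on a set of full measure. Replace it by its continuous version. The identity then holds everywhere, with $\varphi^{-1}O$ in place of its support.

Closed balls of $M'$ are compact. Shrinking $O$ to an arbitrary point $x$, we find that $\varphi^{-1}(x)\ne\emptyset$ and
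$$d(\varphi(z),x)=d'(z,\varphi^{-1}(x)).$$
So the fibers of $\varphi$ form an equidistant partition of $M'$ whose space of leaves is isometric to $M$. If $M'$ is prime, the fibers are points. This proves iv).

*Smoothness.* By (F1) the fibers over $\partial M$ are extreme. Each is a limit of other such fibers, because $\dim M\ge2$. By lemma 2.6 they contain no interior point of $M'$.

Let $f$ be smooth with compact support in the interior of $M$. By i), $f\circ\varphi$ lies in the domain of every power of $L'$. It is therefore smooth up to the boundary and satisfies the Neumann condition, and $L'(f\circ\varphi)=(Lf)\circ\varphi$. Applying this to $f$ and $f^2$ gives
$$|\nabla(f\circ\varphi)|^2=|\nabla f|^2\circ\varphi .$$
This proves ii).

If the dimensions agree, $d\varphi$ is invertible at every point over the interior of $M$. No such point lies on $\partial M'$, where the Neumann condition would make $d\varphi$ annihilate the normal. Since $M'$ is complete, paths in the interior of $M$ lift, and the local isometry $\varphi$ is a covering of the interiors. If $M$ is simply connected, it is an isometry of the interiors, and hence of their completions. This proves iii). ∎

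**Remark 2.13** Primeness involves neither $\pi$ nor $b$, so the single open dense set of theorem 2.9 serves all potentials and all admissible sensors at once. The competing model $\theta'$ is subject only to definition 2.1. It may be noncompact or nonconvex, have any dimension, and carry any measurable sensor.

## 3. Order Determination

We now ask how the order can be found, first from the law and then from one trajectory. Throughout, $\theta$ has a prime container of dimension $n$ and an admissible sensor.

In [1] the order of a regular chain is the rank of its compound sequence matrices. Here the corresponding matrices have unbounded rank, and the order appears in their inertia. For finite words $u,v$, let $\bar u$ be $u$ reversed, and put
$$H_0(u,v)=p_\theta(\bar uv),\qquad H_1(u,v)=\sum_\varepsilon p_\theta(\bar u\,\varepsilon\,v).$$
Let $N(\lambda)$ be the supremum, over finite sets of words, of the number of positive eigenvalues of the corresponding principal submatrix of $H_1-e^{-\lambda}H_0$.

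**Theorem 3.1** $N(\lambda)$ is the number of eigenvalues of $-L$ below $\lambda$, counted with multiplicity. Consequently
$$n=2\lim_{\lambda\to\infty}\frac{\log N(\lambda)}{\log\lambda}.$$

*Proof.* Put $f_v=B_{v_1}AB_{v_2}\cdots AB_{v_t}1$ and $f_\emptyset=1$. Then $H_j(u,v)=\langle f_u,A^{j+1}f_v\rangle$. Summing over letters and inserting $q_N(A)$, as in lemma 2.10, shows that the $f_v$ span a dense subspace of $\mathcal K$.

The proof of theorem 2.12, with $\theta'=\theta$, shows that $W$ is an isometry. So $\mathcal K=L^2(\pi)$. Hence $N(\lambda)$ is the dimension of the positive spectral subspace of $A(A-e^{-\lambda})$, which is the first assertion. The second follows from Weyl's law. ∎

To estimate from data, let $\mathcal D$ be a countable union of $C^\infty$-compact families of pairs $(g,\pi)$, each family on a fixed manifold and with all metrics prime. For example, $\mathcal D$ may consist of all real analytic pairs whose metric lies in the open dense set of theorem 2.9, over all dimensions and all diffeomorphism types. Let $\Theta$ be the set of models obtained by adding an arbitrary admissible sensor. Sensors carry the weak-$*$ topology of $L^\infty$, and laws carry the metric
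$$\Delta(p,p')=\sum_w(2r)^{-|w|}\,|p(w)-p'(w)| .$$

**Lemma 3.2** $\Theta$ is a union of compact sets $K_1,K_2,\dots$, each on a fixed manifold $M_i$, on which $\theta\mapsto p_\theta$ is continuous.

*Proof.* On each manifold fix a smooth reference measure and a countable base of balls. For a letter $\varepsilon$, two balls $O_1,O_2$ of the base, and rationals $c<c'$, consider the sensors such that $b_\varepsilon\le c$ a.e. on $O_1$ and the mean of $b_\varepsilon$ on $O_2$ is at least $c'$. This set is weak-$*$ compact and consists of admissible sensors. By Lebesgue differentiation, every admissible sensor lies in such a set. Take products with the compact pieces of $\mathcal D$.

The probability of a word is the integral of $\prod_j b_{\varepsilon_j}(x_j)$ against the joint density of $(X_1,\dots,X_t)$. This density depends continuously on $(g,\pi)$, by the standard stability of the heat kernel. Tensor products of bounded weak-$*$ convergent sequences converge weak-$*$, so continuity follows. ∎

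Let $\hat p_T(w)$ be the number of occurrences of $w$ in $Y_1\dots Y_T$, divided by $T$. We use the enumeration method of Dembo and Peres [16]. Let $\hat\imath_T$ be the least $i\le T$ such that
$$\min_{\theta'\in K_i}\Delta(\hat p_T,p_{\theta'})\le T^{-1/8},$$
or $1$ if there is none. Let $\hat\theta_T$ attain the minimum in $K_{\hat\imath_T}$.

**Theorem 3.3** Let $\theta\in\Theta$. With probability one:

i) $M_{\hat\imath_T}$ is diffeomorphic to $M$ for all large $T$. In particular $\dim M_{\hat\imath_T}$ is a strongly consistent estimator of the order.

ii) Every limit point of $\hat\theta_T$ is isomorphic to $\theta$.

*Proof.* Since $M$ is compact and connected, $A$ has a spectral gap. So $\hat p_T(w)$ has variance at most $C|w|/T$ and bias at most $|w|/T$. Hence $E\,\Delta(\hat p_T,p_\theta)^2=O(1/T)$.

By Chebyshev and Borel–Cantelli, $\Delta(\hat p_T,p_\theta)\le\frac12T^{-1/8}$ eventually along $T=j^2$. Between consecutive squares the frequencies change by $O(1/j)$. Thus, almost surely, $\Delta(\hat p_T,p_\theta)\le T^{-1/8}$ for all large $T$.

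Let $i_0$ be the least index for which $K_{i_0}$ contains a model equivalent to $\theta$. By lemma 3.2, the laws of the earlier classes lie at positive distance from $p_\theta$. So $\hat\imath_T=i_0$ eventually, and every limit point of $\hat\theta_T$ is equivalent to $\theta$. Theorem 2.12 iv) gives both assertions. ∎

**Remark** The estimator needs no bound on the dimension, but we prove no rate of convergence. The restriction to $\mathcal D$ is needed only for estimation. The identifiability theorem does not cover nonreversible dynamics, true state spaces without a strictly convex boundary, or inadmissible sensors, such as the indicator of a set which, like its complement, has positive measure in every ball.
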